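# A Sharp Count of Experiments for Data-Driven Near-Minimum-Energy Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baggio, Katewa and Pasqualetti showed that, for an unknown linear system with $m$ inputs, the minimum-energy controls over a horizon $T$ are linear combinations of $mT$ independent experimental inputs. We ask how many experiments, fixed in advance, make their formula *nearly* optimal for every reachable target and every system of order at most $n$ with eigenvalues in a given set $\Omega$. When $n\to\infty$ and $T/n\to\tau\in(1,\infty)$, we prove that the threshold is $\nu(\Omega,\tau)\,mn$, where $\nu$ is an area in the time–frequency plane. With any fixed fraction more experiments, the relative excess energy can be made exponentially small in $n$. With any fixed fraction fewer, its worst case stays bounded away from zero. For the class of all stable systems $\nu=\tau$, so nothing is saved to leading order. For real eigenvalues, stable or not, $\nu$ has a closed form that grows like $\frac4\pi\log\tau$. In this case we also give explicit inputs, for all $T>n$, whose number is polylogarithmic in $T$. Finally, for orthonormal experimental inputs and small norm-bounded measurement errors, the energy of the data-driven input determines the best steering accuracy that any method can guarantee.

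## I. Introduction

Let an unknown real system with $m$ inputs evolve according to
$$x(t+1)=Ax(t)+Bu(t),\qquad x(0)=0 .$$
With $u=[u(T-1)^{\mathsf T}\cdots u(0)^{\mathsf T}]^{\mathsf T}$ and $C_T=[B\ AB\ \cdots\ A^{T-1}B]$, the final state is $C_Tu$. The least-energy input that reaches $x_{\rm f}\in\operatorname{Im}(C_T)$ is $u^*=C_T^\dagger x_{\rm f}$.

Baggio, Katewa and Pasqualetti [1] replace the model by $N$ experiments, with inputs $U\in\mathbb R^{mT\times N}$ and final states $X=C_TU$. If some combination of the experimental inputs reaches $x_{\rm f}$, the cheapest one is
$$\hat u=(XU^\dagger)^\dagger x_{\rm f}. \tag{1}$$
They prove that $\hat u=u^*$ when $U$ has rank $mT$, and that reaching all targets takes at least as many experiments as there are states. Their Example 1 shows what happens in between: the target is reached exactly, but with too much energy. How many experiments make this waste negligible, and which inputs should they use?

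To state the question, let $\Omega\subseteq\mathbb C$ be nonempty and invariant under conjugation. Let $\Sigma_n(\Omega)$ be the class of systems of order at most $n$ with all eigenvalues in $\Omega$. The *energy ratio* of $U$ is
$$\kappa(U)=\sup\left\{\frac{\|\hat u\|^2}{\|u^*\|^2}:\ (A,B)\in\Sigma_n(\Omega),\ 0\ne x_{\rm f}\in\operatorname{Im}(C_T)\right\},$$
with $\kappa(U)=\infty$ if (1) ever misses its target. Nothing is assumed about eigenvalue separation, eigenvectors, or the conditioning of the Gramian. We seek the least $N$ for which $\kappa(U)$ can be close to one.

**Paper contributions.** First, we show that when $n\to\infty$ and $T/n\to\tau\in(1,\infty)$, the threshold is $\nu(\Omega,\tau)\,mn$, and we identify $\nu$ for every $\Omega$ (Theorem 2.5). Second, we evaluate $\nu$ for several classes (Corollary 2.6). For real eigenvalues, a class that contains all undirected networks,
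$$\nu(\mathbb R,\tau)=\frac{2\tau}{\pi}\arcsin\frac2\tau+\frac4\pi\operatorname{arcosh}\frac\tau2,\qquad \tau\ge2 . \tag{2}$$
Third, for real eigenvalues and all $T>n$, we give $O\big(m(n+\log(T/\varepsilon))\log(2T/n)\big)$ explicit inputs with $\kappa\le1+\varepsilon$ (Theorem 3.1).

With exact data one could avoid (1) altogether, since the $m(n+1)$ impulse experiments that return $B,AB,\dots,A^nB$ determine $C_T$. Theorem 3.2 shows what such a shortcut costs. For orthonormal inputs and vanishingly small norm-bounded errors, every method loses a worst-case factor $\sqrt{\kappa(U)}$ in accuracy compared with a full set of $mT$ experiments.

**Related work.** The optimality guarantees for arbitrary inputs in [1], [2], and their stochastic counterparts in [3], require $U$ to have rank $mT$. Fewer experiments suffice in [4], which uses shorter horizons and varying, measured initial states. The closest experiment design result that we know is [5]. It compares short fixed experiments with the best possible ones for robust stabilization from a measured trajectory, up to constants that depend on $n$.

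Choosing a basis for all systems with poles in a region is a classical problem [6], [7]. Those results concern the decay rate of an absolute error for stable systems as the basis grows. Here the error is relative, the order is comparable to the size of the basis, the horizon is finite, and $\Omega$ may cross the unit circle. Inequalities for exponential sums that are uniform in the exponents appear in [8], [9]. In particular, the Bernstein inequality in [8] exhibits the scale behind (2): the local frequency is at most of order $n$ divided by the distance to the nearest endpoint.

We borrow the idea of counting dimensions by time–frequency area from [10], localization operators from [11], and equilibrium measures from [12]. To our knowledge, the threshold for $\kappa$ has not been studied before.

## II. Learning near-minimum-energy control inputs

We index the blocks of $u$ by the *lag* $t=0,\dots,T-1$, counted backward from the last step. We identify $v\in\mathbb C^T$ with the polynomial $\sum_t v_tz^t$. We write $\|F\|_\infty$ for the maximum of $|F|$ on the unit circle, and $a_+=\max\{a,0\}$. Throughout, $T>n$.

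### A. The energy ratio as an approximation problem

For a real monic polynomial $q=\sum_jq_jz^j$ of degree $d<T$, let
$$E_q=\Big\{f\in\mathbb C^T:\ \sum_jq_jf(t+j)=0\ \text{ for } 0\le t<T-d\Big\},$$
and let $\Pi_q$ be the orthogonal projection onto $E_q$. This space has dimension $d$, and $E_q\subseteq E_{q'}$ if $q$ divides $q'$. We call $q$ *admissible* if $d\le n$ and its zeros lie in $\Omega$. The set $E_q^m\subseteq\mathbb C^{mT}$ consists of the signals whose $m$ channels all lie in $E_q$.

**Lemma 2.1 (Geometric form of the energy ratio).** With $P=UU^\dagger$,
$$1/\kappa(U)=\inf\{\|Pf\|^2:\ f\in E_q^m,\ \|f\|=1,\ q\text{ admissible}\}.$$

*Proof.* Fix a system, and let the columns of $Z$ be an orthonormal basis of $\operatorname{Im}(C_T^{\mathsf T})$. The minimum-energy inputs are the vectors $Zy$, and $u$ reaches the same state as $Zy$ if and only if $Z^{\mathsf T}u=y$. If $Z^{\mathsf T}PZ$ is singular, some target is missed. Otherwise $\|\hat u\|^2=y^{\mathsf T}(Z^{\mathsf T}PZ)^{-1}y$. The worst ratio for this system is therefore $1/\lambda_{\min}(Z^{\mathsf T}PZ)$.

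The channels of an element of $\operatorname{Im}(Z)$ have the form $t\mapsto c^{\mathsf T}A^tb_l$, where $b_l$ is a column of $B$. By Cayley–Hamilton they lie in $E_q$, with $q$ the characteristic polynomial of $A$. Conversely, given an admissible $q$, take an observable pair $(c^{\mathsf T},A)$ with characteristic polynomial $q$. Varying $B$ produces every real element of $E_q^m$. Complex $f$ give the same infimum because $P$ and $q$ are real. ∎

Thus the experiments must nearly span all the spaces $E_q^m$ at once. We next locate these spaces in lag and frequency.

### B. Time–frequency support of minimum-energy inputs

Fix $\tau>1$. For $\lambda$ in the Riemann sphere, define
$$L_\lambda(z)=\begin{cases}\frac12\log|(z-\lambda)(z-\bar\lambda)|,&|\lambda|\le1,\\[2pt] \frac12\log|(1-z/\lambda)(1-z/\bar\lambda)|,&|\lambda|>1,\end{cases}$$
$$p_\lambda(\theta)=\frac12\left(\frac{1-|\lambda|^2}{|e^{i\theta}-\lambda|^2}+\frac{1-|\lambda|^2}{|e^{i\theta}-\bar\lambda|^2}\right),$$
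with $p_\infty=-1$, and $p_\lambda=0$ if $|\lambda|=1$. Let $\sigma_\lambda$ minimize
$$-\iint\log|z-\zeta|\,d\sigma(z)\,d\sigma(\zeta)-2\int L_\lambda\,d\sigma \tag{3}$$
over positive measures of mass $\tau-1$ on the unit circle.

We use the following facts [12, Thms. I.1.3 and I.3.3]. The minimizer exists, is unique, and has finite logarithmic energy. For some constant $c_\lambda$, the function
$$V_\lambda(z)=L_\lambda(z)+\int\log|z-\zeta|\,d\sigma_\lambda(\zeta)-c_\lambda$$
is nonnegative on the support of $\sigma_\lambda$, and nonpositive on the circle outside a set of capacity zero. Conversely, a measure of mass $\tau-1$ and finite energy that satisfies these *Frostman conditions* is the minimizer.

The next lemma shows that $d\sigma_\lambda=w_\lambda(\theta)\,d\theta/2\pi$ for a density $w_\lambda$. Define
$$S_\lambda=\{(\theta,\xi):\ |2\xi-\tau-p_\lambda(\theta)|<w_\lambda(\theta)\},\qquad S_\Omega=\bigcap_{\lambda\in\operatorname{cl}\Omega}S_\lambda,$$
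where the closure is taken in the sphere. Here $\theta$ is a frequency modulo $2\pi$ and $n\xi$ is a lag. We measure area $|\cdot|$ by $d\theta\,d\xi/2\pi$, so that $|S_\lambda|=\tau-1$. We will see that $S_\Omega$ is the region that no minimum-energy input uses. The remaining area is
$$\nu(\Omega,\tau)=\tau-|S_\Omega|\in[1,\tau]. \tag{4}$$

**Lemma 2.2 (Properties of the equilibrium measures).**

(i) The density $w_\lambda(\theta)$ exists, is jointly continuous in $(\lambda,\theta)$, and is even in $\theta$. It vanishes when $e^{i\theta}$ is closer than $d_0=4^{1-\tau}/2$ to $\lambda$ or $\bar\lambda$. Moreover, $V_\lambda\le0$ on the circle, with equality where $w_\lambda>0$.

(ii) The set $S_\Omega$ is open. For every compact $K\subset S_\Omega$ there are $\gamma,y_0>0$ such that, for all $(\theta,\xi)\in K$, $\lambda\in\operatorname{cl}\Omega$ and $|y|\le y_0$,
$$V_\lambda(e^{y+i\theta})\ge\xi y+\gamma|y|\qquad\text{and}\qquad\gamma\le\xi\le\tau-\gamma. \tag{5}$$

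*Proof.* (i) The mean of $V_\lambda$ on the circle is $-c_\lambda$, so $c_\lambda\ge0$. Hence $L_\lambda\ge-(\tau-1)\log2$ on the support. Each of the two factors in $L_\lambda$ has modulus at most $2$ on the circle, so the support has distance at least $d_0$ from $\lambda$ and $\bar\lambda$.

If $\lambda_j\to\lambda$, then $L_{\lambda_j}\to L_\lambda$ uniformly on the part of the circle at distance at least $d_0/2$ from $\lambda,\bar\lambda$. This set eventually contains all the supports. By lower semicontinuity of the energy, every weak limit point of $\sigma_{\lambda_j}$ minimizes (3). So $\sigma_\lambda$ is weakly continuous in $\lambda$.

We obtain the density from a known type of quadratic identity (cf. [13], [14]). Let $Q(\theta)=-L_\lambda(e^{i\theta})$. Stationarity of (3) under the displacement $\theta\mapsto\theta+\epsilon\chi(\theta)$ gives
$$\iint(\chi(\theta)-\chi(\varphi))\cot\tfrac{\theta-\varphi}2\,d\sigma_\lambda\, d\sigma_\lambda=4\int Q'\chi\,d\sigma_\lambda$$
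for all smooth periodic $\chi$, real or, by linearity, complex. Take $\chi(\varphi)=\cot\frac{x-\varphi}2$ with $\operatorname{Im}x>0$, and put $H(x)=\int\chi\,d\sigma_\lambda$. The integrand on the left equals $1+\chi(\theta)\chi(\varphi)$. Therefore, near any real point where $Q$ is finite,
$$(H-2Q')^2=-D,\qquad D(x)=(\tau-1)^2-4Q'(x)^2+4\int(Q'(x)-Q'(\varphi))\cot\tfrac{x-\varphi}2\,d\sigma_\lambda(\varphi).$$
There $D$ is analytic, and real on the real axis. The function $-\operatorname{Im}H$ is the Poisson integral of $\sigma_\lambda$, and it converges locally uniformly to $\sqrt{D_+}$ as $\operatorname{Im}x\to0$. Thus $w_\lambda=\sqrt{D_+}$.

Weak continuity and the gap $d_0$ make $D$ jointly continuous for $e^{i\theta}\ne\lambda,\bar\lambda$. Near the excluded points $w_\lambda=0$. Evenness follows from uniqueness. A bounded density has a continuous potential, so the Frostman conditions hold without an exceptional set.

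(ii) The function $p_\lambda(\theta)$ is jointly continuous wherever $w_\lambda(\theta)>0$, and $\operatorname{cl}\Omega$ is compact. Hence $S_\Omega$ is open, and for some $\gamma>0$ we have $w_\lambda-|2\xi-\tau-p_\lambda|\ge4\gamma$ on $\operatorname{cl}\Omega\times K$. For $z=e^{y+i\theta}$,
$$\partial_y\log|z-a|=\frac12+\frac{|z|^2-|a|^2}{2|z-a|^2}.$$
Poisson integrals of the equicontinuous family $w_\lambda$ converge uniformly. So, uniformly on $\operatorname{cl}\Omega\times K$,
$$\partial_yV_\lambda(e^{y+i\theta})\to\tfrac12\big(\tau+p_\lambda(\theta)\pm w_\lambda(\theta)\big)\qquad\text{as }y\to0^\pm .$$
The two limits are at least $\xi+2\gamma$ and at most $\xi-2\gamma$, respectively. Integrating from $y=0$, where $V_\lambda=0$, proves the first part of (5). The maximum principle gives $V_\lambda(e^{y+i\theta})\le\tau y_+$, and comparing the two bounds proves the second part. ∎

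For $f\in\mathbb C^T$, let $\hat f(z)=\sum_tf(t)z^{-t-1}$. Since $E_q$ is closed under conjugation,
$$\|\Pi_qv\|=\max_{f\in E_q,\ \|f\|=1}\left|\frac1{2\pi i}\oint_{|z|=1}v(z)\hat f(z)\,dz\right|. \tag{6}$$
The next lemma lets us move this contour with bounds that do not involve the distances between the zeros of $q$.

**Lemma 2.3 (Splitting of an impulse response).** Let $f\in E_q$ with $\|f\|=1$. Then $\hat f=R_-+R_+$ for rational functions $R_\pm$ whose poles are among $0$ and the zeros of $q$. For every polynomial multiple $F$ of $q$ of degree at most $T$,
$$|FR_-|\le\sqrt T\,\|F\|_\infty\ \text{ on }|z|\le1,\qquad|FR_+|\le\sqrt T\,\|F\|_\infty\ \text{ on }|z|\ge1 .$$

*Proof.* Let $d=\deg q$. The recursion defining $E_q$ says that $q\hat f$ contains none of the powers $z^{-1},\dots,z^{-(T-d)}$. So $q\hat f=a+z^{-T}b$ for polynomials $a,b$ of degree less than $d$. Put $R_-=a/q$ and $R_+=z^{-T}b/q$.

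Then $FR_-$ involves only $1,\dots,z^{T-1}$, and $FR_+$ only $z^{-1},\dots,z^{-T}$. They are orthogonal in $L^2(d\theta/2\pi)$, and their sum $F\hat f$ has norm at most $\|F\|_\infty$. The Cauchy–Schwarz inequality gives both bounds. ∎

We probe $E_q$ with wave packets. Given $\eta>0$, let $k=\lfloor\eta n\rfloor$. For an integer $s$ with $-k\le s<T$, let $\phi_{s,\theta}\in\mathbb C^T$ list the coefficients of $1,\dots,z^{T-1}$ in
$$\binom{2k}{k}^{-1/2}z^s\,(1+ze^{-i\theta})^k .$$
Let $\mu$ be the product of counting measure in $s$ and $d\theta/2\pi$. Its total mass is $T+k$. Because $\sum_j\binom kj^2=\binom{2k}k$,
$$\|\phi_{s,\theta}\|\le1,\qquad\int\phi\phi^*\,d\mu=I. \tag{7}$$

In the rest of this section, limits are taken along any sequence of pairs $(n,T)$ with $n\to\infty$ and $T/n\to\tau$.

**Lemma 2.4 (Minimum-energy inputs avoid $S_\Omega$).** Let $K\subset S_\Omega$ be compact. For every sufficiently small $\eta>0$ there is $c>0$ such that, for large $n$,
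$$\|\phi_{s,\theta}\|=1\qquad\text{and}\qquad\|\Pi_q\phi_{s,\theta}\|\le e^{-cn}$$
for all $(\theta,s/n)\in K$ and all admissible $q$ of degree $n$.

*Proof.* We first bound $R_\pm$. Let $V$ and $\sigma$ be the averages of $V_\lambda$ and $\sigma_\lambda$ over the $n$ zeros of $q$. Since $q$ is real, there is a constant $c_q$ with
$$V(z)=\tfrac1n\log|q(z)|+\int\log|z-\zeta|\,d\sigma(\zeta)-c_q .$$
Divide the circle into $T-n$ arcs of equal $\sigma$-mass, choose a point $\zeta_j$ in each, and set
$$F(z)=e^{-nc_q}\,q(z)\prod_{j=1}^{T-n}(z-r\zeta_j),\qquad r=1+1/n .$$
For $|z|\le1$, the function $\zeta\mapsto\log|z-r\zeta|$ has total variation $O(\log n)$ on the circle. Hence
$$\sum_j\log|z-r\zeta_j|=\frac{T-n}{\tau-1}\int\log|z-r\zeta|\,d\sigma+O(\log n).$$
The densities of the measures $\sigma$ are bounded independently of $q$. Their potentials are therefore uniformly bounded and equicontinuous on compact sets. It follows that $|F|=e^{nV+o(n)}$ on $|z|\le1$, uniformly in $z$ and $q$. In particular, $\|F\|_\infty\le e^{o(n)}$. The choice $r=1-1/n$ gives the same conclusions on $1\le|z|\le2$. By Lemma 2.3, for unit $f\in E_q$,
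$$|R_-|\le e^{-nV+o(n)}\ \text{ on }|z|\le1,\qquad|R_+|\le e^{-nV+o(n)}\ \text{ on }1\le|z|\le2. \tag{8}$$

We now move the contour. Choose $\alpha\in(0,\pi)$ so that $K$, enlarged by $\alpha$ in the $\theta$ direction, is still a compact subset of $S_\Omega$. Take $\gamma$ and $y_0<\log2$ from Lemma 2.2 for the enlarged set. Decrease $y_0$ until
$$\rho:=\max\big\{|1+e^{y+i\psi}|/2:\ |y|\le y_0,\ \alpha\le|\psi|\le\pi\big\}<1 .$$
Let $\eta<\gamma$. By (5), $0\le s$ and $s+k<T$ for large $n$, so the packet is not truncated and has norm one.

Consider the sector of points $z=e^{y+i\theta'}$ with $|y|\le y_0$ and $|\theta'-\theta|\le\alpha$. Averaging (5) shows that $V\ge sy/n+\gamma|y|$ there. So $q$ has no zeros in the sector, and (8) gives
$$|z^sR_\pm(z)|\le e^{-n\gamma|y|+o(n)}\qquad\text{for }\pm y\ge0 .$$
In (6), with $v=\phi_{s,\theta}$, split $\hat f=R_-+R_+$ on the arc $|\theta'-\theta|\le\alpha$. Push the integral of $vR_\pm$ to radius $e^{\pm y_0}$, keeping its endpoints by means of radial segments. On the rest of the circle use $|\hat f|\le\sqrt T$.

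The factor $|1+ze^{-i\theta}|/2$ is at most $\rho$ on the radial segments and on the rest of the circle. It is at most $e^{y_0}$ on the two displaced arcs. Since $4^k\le(2k+1)\binom{2k}k$,
$$\|\Pi_q\phi_{s,\theta}\|\le e^{o(n)}\big(\rho^k+e^{-(\gamma-\eta)y_0n}\big).\qquad∎$$

### C. Required number of experiments

**Theorem 2.5 (Sharp threshold for near-minimum energy).** Let $n\to\infty$ and $T/n\to\tau\in(1,\infty)$, and let $\nu=\nu(\Omega,\tau)$ be as in (4). For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$ and every $m$:

(i) some $U$ with $N\le(\nu+\varepsilon)mn$ orthonormal columns satisfies $\kappa(U)\le1+e^{-cn}$;

(ii) every $U$ satisfies $N\ge\big(\nu/\kappa(U)-\varepsilon\big)mn$.

*Proof.* The energy ratio is nondecreasing in $n$. Rounding $n$ up in (i) and down in (ii), we may assume that $n$ is even. For a finite union $K$ of closed rectangles within $0<\xi<\tau$, write $K_n=\{(s,\theta):(\theta,s/n)\in K\}$. Then $\mu(K_n)=n|K|+O(1)$.

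*(Sufficiency)* Choose such a set $K\subset S_\Omega$, possibly empty, symmetric under $\theta\mapsto-\theta$ and with $|K|>|S_\Omega|-\varepsilon/2$. With $\eta$ and $c$ from Lemma 2.4, define
$$G=\int_{K_n}\phi\phi^*\,d\mu .$$
This matrix is real and symmetric. It satisfies $0\preceq G\preceq I$ by (7), and $\operatorname{tr}G=\mu(K_n)$. So at least $\mu(K_n)-1$ of its eigenvalues are at least $1/T$. Let $U_0$ consist of orthonormal eigenvectors for the eigenvalues below $1/T$. It has at most $T-\mu(K_n)+1\le(\nu+\varepsilon)n$ columns.

Every admissible $q$ divides an admissible polynomial of degree $n$: repeat a real zero if the degree is odd, and then add conjugate pairs. By Lemma 2.4, every unit $f\in E_q$ therefore satisfies
$$\|(I-U_0U_0^{\mathsf T})f\|^2\le T\,f^*Gf\le T^2e^{-2cn}.$$
Apply each column of $U_0$ to each channel, that is, take $U=U_0\otimes I_m$. Lemma 2.1 gives $\kappa(U)\le(1-T^2e^{-2cn})^{-1}\le1+e^{-cn}$ for large $n$.

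*(Necessity)* We first reduce to finitely many eigenvalues. Let $\lambda_1,\lambda_2,\dots$ be dense in $\Omega$. For fixed $\theta$, the section of $\bigcap_jS_{\lambda_j}$ is an interval. If its length $\ell$ is positive, then $w_\lambda(\theta)\ge\ell$ on $\operatorname{cl}\Omega$ by continuity. Both endpoints of the section of $S_\lambda$ are then continuous in $\lambda\in\operatorname{cl}\Omega$, so the interior of the interval lies in the section of $S_\Omega$. Hence $|\bigcap_jS_{\lambda_j}|=|S_\Omega|$, and we can fix $J$ with
$$\Big|\bigcap_{j\le J}S_{\lambda_j}\Big|\le|S_\Omega|+\varepsilon/2 .$$

Next we show that each of these eigenvalues forces the experiments to cover most packets outside $S_{\lambda_j}$. Let $q_j=[(z-\lambda_j)(z-\bar\lambda_j)]^{n/2}$ and fix $\beta\in(0,1)$. Choose finite unions of closed rectangles $K^j\subset S_{\lambda_j}$ with $|K^j|>\tau-1-\beta$. Apply Lemma 2.4 to each set $\{\lambda_j,\bar\lambda_j\}$, with a common $\eta<\beta$. Let $\mathcal R_j$ be the set of packet indices outside $K^j_n$. For large $n$, $\mu(\mathcal R_j)\le(1+2\beta)n$.

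By (7), $\int\|\Pi_{q_j}\phi\|^2d\mu=\dim E_{q_j}=n$, and $K_n^j$ contributes $o(1)$ to this integral. Thus the function $g_j=(1-\|\Pi_{q_j}\phi\|^2)^{1/2}$ satisfies
$$\int_{\mathcal R_j}g_j^2\,d\mu\le3\beta n,\qquad\text{and so}\qquad\int_{\mathcal R_j}g_j\,d\mu\le3\sqrt\beta\,n .$$

Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$, and write $\kappa=\kappa(U)$. The component of $\phi\otimes e_l$ in $E_{q_j}^m$ has squared norm $1-g_j^2$, and the remainder has norm at most $g_j$. By Lemma 2.1,
$$\|P(\phi\otimes e_l)\|^2\ge(1-g_j^2)/\kappa-2g_j\ge1/\kappa-3g_j .$$
Using this bound on $\mathcal R_j$ for each $j$, together with (7), we get
$$N\ge\operatorname{tr}P=\sum_{l=1}^m\int\|P(\phi\otimes e_l)\|^2d\mu\ge m\left(\frac{\mu(\bigcup_j\mathcal R_j)}{\kappa}-9J\sqrt\beta\,n\right).$$
Finally, $\mu(\bigcup_j\mathcal R_j)\ge T-n|\bigcap_jK^j|-O(1)\ge(\nu-\varepsilon/2-o(1))n$. Choosing $\beta$ with $9J\sqrt\beta<\varepsilon/4$ proves (ii). ∎

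By (ii), a design that uses only a fraction $a<1$ of the threshold has energy ratio at least $1/a-o(1)$. The design in (i) depends on the system only through $\Omega$ and the dimensions. Although $\sigma_\lambda$ is defined by a minimization, the threshold is often explicit.

**Corollary 2.6 (Closed-form thresholds).** Let $\tau>1$.

(i) If $\operatorname{cl}\Omega$ contains the unit circle, as for the class of all stable systems, then $\nu=\tau$.

(ii) If $\Omega\subseteq\{|\lambda|\le r\}$ with $r<1$, and $\tau\ge\frac{1+r}{1-r}$, then
$$\nu=\frac1{2\pi}\int_{-\pi}^{\pi}\sup_{\lambda\in\Omega}p_\lambda(\theta)\,d\theta .$$
If moreover $\Omega=[a,b]$, then $\nu=1+\frac1\pi\log\frac{(1+b)(1-a)}{(1-b)(1+a)}$.

(iii) If $\Omega=\mathbb R$, then
$$\nu=\frac1{2\pi}\int_{-\pi}^{\pi}\min\Big\{\tau,\frac2{|\sin\theta|}\Big\}d\theta .$$
This equals $\tau$ for $\tau\le2$, and is given by (2) for $\tau\ge2$.

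*Proof.* (i) We have $w_\lambda(\theta)=0$ for $\lambda=e^{i\theta}$, so $S_\Omega$ is empty.

(ii) For $|\lambda|<1$ and $|z|=1$, Poisson's formula gives $L_\lambda(z)=\int\log|z-e^{i\varphi}|\,p_\lambda(\varphi)\,d\varphi/2\pi$. On the circle, $V_\lambda+c_\lambda$ is therefore the potential of the density $w_\lambda+p_\lambda$. If $p_\lambda\le\tau$ everywhere, then $w_\lambda=\tau-p_\lambda$ satisfies the Frostman conditions, and $S_\lambda=\{p_\lambda(\theta)<\xi<\tau\}$. Since $p_\lambda\le\frac{1+r}{1-r}$, the first formula follows.

For real $\lambda\in(-1,1)$ and $\theta\in(0,\pi)$, put $h=\frac{1-\lambda}{1+\lambda}$ and $x=\tan\frac\theta2$. Then
$$p_\lambda=\frac{h(1+x^2)}{x^2+h^2},\qquad p_\lambda\,d\theta=\frac{2h\,dx}{x^2+h^2}.$$
Over $h\in[h_b,h_a]$, the maximum is attained at the point nearest to $x$. The ranges $x<h_b$, $h_b\le x\le h_a$ and $x>h_a$ contribute $\pi/2$, $\log(h_a/h_b)$ and $\pi/2$. Dividing by $\pi$ gives the second formula.

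(iii) We have $w_{1/\lambda}=w_\lambda$ and $p_{1/\lambda}=-p_\lambda$. So the section of $S_{\mathbb R}$ at $\theta\in(0,\pi)$ has length $\big(\inf_{-1<\lambda<1}(w_\lambda-p_\lambda)(\theta)\big)_+$. We must show that this equals $(\tau-\tau_0)_+$, where $\tau_0=2/\sin\theta=(1+x^2)/x$. By the symmetry $(\lambda,\theta)\mapsto(-\lambda,\pi-\theta)$, it suffices to study $\lambda\in[0,1)$, that is, $0<h\le1$.

If $\tau h\ge1$, then $p_\lambda\le1/h\le\tau$. By the proof of (ii),
$$w_\lambda-p_\lambda=\tau-2p_\lambda\ge\tau-\tau_0,\quad\text{with equality if }h=x. \tag{9}$$

If $\tau h<1$, we claim that $w_\lambda=W(\tau)$, where
$$W(\tau)=\frac{x\sqrt{(1-h^2)\,[\tau^2(x^2+h^2)-1-x^2]_+}}{x^2+h^2}.$$
To verify this, let $\zeta=\frac{1-z}{1+z}$ and define, with the principal root,
$$\Phi(z)=\frac{\zeta\sqrt{(1-h^2)[(\tau^2-1)\zeta^2+1-\tau^2h^2]}-h(1-\zeta^2)}{\zeta^2-h^2}.$$
The numerator vanishes at $\zeta=h$. So $\Phi$ is analytic in the disk and continuous on its closure, and $\Phi(0)=\tau$. On the upper semicircle $\zeta=-ix$ and $\operatorname{Re}\Phi=W+p_\lambda$. Thus the even extension of $W$ has mean $\tau-1$. The potential of $W+p_\lambda$ is even in $\theta$, with derivative $\frac12\operatorname{Im}\Phi$. On $(0,\pi)$ this derivative is nonnegative on the initial arc where $W=0$, and zero afterwards. The Frostman conditions hold, which proves the claim.

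Wherever $W>0$, direct computation gives $\partial W/\partial\tau\ge1$, because $\tau h\le1$, and
$$W^2-p_\lambda^2=\frac{\tau^2x^2(1-h^2)-(1+x^2)}{x^2+h^2}. \tag{10}$$
Where $W=0$, the right side of (10) is negative.

Suppose that $\tau_0\le\tau<1/h$. Then $h<x/(1+x^2)$, so $(1+x^2)(1-h^2)\ge1$. The right side of (10) is then nonnegative at $\tau_0$, and $W(\tau_0)\ge p_\lambda$. Therefore $w_\lambda-p_\lambda\ge\tau-\tau_0$. Together with (9), this shows that the section has length at least $(\tau-\tau_0)_+$.

For the reverse inequality, assume $x\le1$ by symmetry and take $h=x$. If $\tau x\ge1$, use the equality in (9). If $\tau x<1$, then (10) shows that $w_\lambda<p_\lambda$, so the section is empty. Integrating over $\theta$ gives the stated values. ∎

**Example 1 (Size of the saving).** The table lists the limiting number of experiments divided by $mn$, computed from Corollary 2.6.

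| $\tau=T/n$ | 2 | 10 | 100 | 1000 |
|---|---|---|---|---|
| all stable systems | 2 | 10 | 100 | 1000 |
| real eigenvalues, stable or not | 2 | 4.20 | 7.14 | 10.07 |

For eigenvalues in $[0,0.99]$, the value is $2.68$ for every $\tau\ge199$. The proof of (iii) also tells us which inputs to use for real eigenvalues: frequency $\theta$ needs to be tested only during the first and the last $n/|\sin\theta|$ steps, to leading order. □

**Remark 1 (Random experiments).** The simulations in [1] use independent Gaussian inputs. For $N\le mT$ these give $\mathbb E[P]=\frac N{mT}I$, so Lemma 2.1 yields $\mathbb E[1/\kappa]\le N/(mT)$. They need almost $mT$ experiments for every $\Omega$. □

**Remark 2 (Symmetric systems, outputs and initial states).** Let $\Omega$ be $\mathbb R$ or a nondegenerate real interval. Then $\kappa$ is unchanged if $A$ is required to be symmetric. Indeed, diagonal matrices realize $E_q^m$ whenever $q$ has simple zeros, such $q$ are dense, and $E_q$ is continuous in $q$.

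For any $\Omega$, $\kappa$ is also unchanged if an arbitrary output $Cx(T)$ is measured and steered. The rows of $CC_T$ lie in $E_q^m$, and every real element of $E_q^m$ occurs for some scalar output. A common unknown initial state $x_0$ costs one more experiment, with zero input, whose result $A^Tx_0$ is subtracted from the data and the target. □

## III. Finite-size and noise analysis

Theorem 2.5 is asymptotic, and it gives no value for $c$ or for the order at which it takes effect. For real eigenvalues, the same contour argument yields a design for every order and horizon, at the cost of the sharp constant.

**Theorem 3.1 (Explicit experiments for real eigenvalues).** There is an absolute constant $C_0$ with the following property. Let $\Omega=\mathbb R$, $T>n\ge1$ and $\varepsilon\in(0,1)$. Put $J=\lceil\log_2(T/n)\rceil$ and $M=\lceil C_0(n+\log(T/\varepsilon))\rceil$. Let $U_0$ have the columns $(t^l\omega^t)_{0\le t<T}$, where
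$$0\le l<M,\qquad\omega\in\{\pm1\}\cup\{\pm(1-2^{-j}),\ \pm(1-2^{-j})^{-1}:\ 1\le j\le J\}.$$
Then $U=U_0\otimes I_m$ has $m(4J+2)M$ columns, and $\kappa(U)\le1+\varepsilon$.

*Proof.* Take $C_0\ge4e^2$. If $T\le M$, then $U$ has full row rank. Otherwise $d=\lfloor T/n\rfloor\ge8$. Let $q$ be admissible, and let $v$ be a real unit vector orthogonal to the columns of $U_0$. By Lemma 2.1, it suffices to prove $\|\Pi_qv\|\le\varepsilon/2$. The polynomial $v$ has an $M$-fold zero at every node $\omega$, and $|v|\le\sqrt T$ on the closed disk.

Let $\Gamma$ be the polygonal path through $e^{i/d}$, $1+(i-1)/d$, $(1+i)/2$ and $i/2$. On $\Gamma$,
$$\tfrac12\le|z|\le1,\qquad\operatorname{Im}z\ge|1-z|/3,\qquad|1-z|\ge1/(2d).$$

*(Bound on $v$)* If $|z|\le1$ and $|z-1|\le2/d$, Taylor's formula and Bernstein's inequality give
$$|v(z)|\le\sqrt T\,(2T/d)^M/M!\le\sqrt T\,(4en/M)^M\le\sqrt T\,e^{-M}.$$
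This covers the first segment of $\Gamma$ and the arc $|\arg z|\le1/d$ of the circle.

On the other two segments, $y=\operatorname{Im}z\in[1/d,1/2]$ and $1-|z|^2\ge y$. Choose a node $\omega=1-2^{-j}$ with $y/2<2^{-j}\le y$. Then $|1-\omega z|\le4y$, so
$$1-\left|\frac{z-\omega}{1-\omega z}\right|^2=\frac{(1-|z|^2)(1-\omega^2)}{|1-\omega z|^2}\ge\frac1{32}.$$
By the Schwarz lemma, $|v|\le\sqrt T\,e^{-M/64}$ on these segments, and hence on all of $\Gamma$.

*(Bound on $R_-$)* Fix $z\in\Gamma$. For real $\lambda$, put $\Delta=\max\{|1-z|,|1-\lambda|\}$, $r=(1-\Delta)_+$, and
$$F_\lambda(\zeta)=(\zeta-\lambda)\sum_{l=0}^{d-1}(r\zeta)^l .$$
We have $|z-\lambda|\ge\Delta/4$. If $\Delta\ge1$, then $F_\lambda=\zeta-\lambda$ and $\|F_\lambda\|_\infty\le3\Delta$. If $\Delta<1$, then $|\zeta-\lambda|\le3|1-r\zeta|$ on the circle, so $\|F_\lambda\|_\infty\le6$. In this case also $|1-rz|\le2\Delta$ and $r^d\le e^{-1/2}$, so $|F_\lambda(z)|\ge(1-e^{-1/2})/8$. In both cases $|F_\lambda(z)|\ge2^{-7}\|F_\lambda\|_\infty$.

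The product of the $F_\lambda$ over the zeros of $q$ is a multiple of $q$ of degree at most $nd\le T$. By Lemma 2.3, for unit $f\in E_q$,
$$|v(z)R_-(z)|\le T\,2^{7n}e^{-M/64}. \tag{11}$$

*(Bound on $R_+$)* Let $z'=1/\bar z$. The reversed polynomial $\zeta^{T-1}v(1/\zeta)$ also has $M$-fold zeros at the nodes, so $|v(z')|\le|z'|^{T-1}\sqrt T\,e^{-M/64}$. Let $\tilde F$ be the product of $F_{1/\lambda}$ over the nonzero zeros of $q$. Then $F(\zeta)=\zeta^T\tilde F(1/\zeta)$ is a multiple of $q$ of degree at most $T$, and $|F(z')|\ge|z'|^T2^{-7n}\|F\|_\infty$. So $|v(z')R_+(z')|$ obeys the bound (11) as well.

The same bounds hold in the other three quadrants, by the symmetries $z\mapsto\bar z$ and $z\mapsto-z$. In (6), keep the two short arcs around $\pm1$, where $|\hat f|\le\sqrt T$. On the two long arcs, move $vR_-$ to the copies of $\Gamma$, and move $vR_+$ to their reflections in the circle. No pole is crossed, because all poles are real. The total length of the paths is bounded by an absolute constant. Hence $\|\Pi_qv\|=O(T\,2^{7n}e^{-M/64})$, which is at most $\varepsilon/2$ if $C_0$ is large enough. ∎

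We finally show that the energy ratio also limits methods that identify a model. Suppose that the record is $X=C_TU$, with $(A,B)\in\Sigma_n(\Omega)$, but that it is trusted only up to an error of spectral norm $\delta$. The smallest final-state error that can be guaranteed is
$$\mathcal E_\delta=\inf_{u\in\mathbb R^{mT}}\ \sup\big\{\|C_T'u-x_{\rm f}\|:\ \|C_T'U-X\|\le\delta\big\},$$
where $C_T'$ ranges over the controllability matrices of the systems in $\Sigma_n(\Omega)$ of the same order. The input $u$ need not be a combination of the experimental inputs.

**Theorem 3.2 (Accuracy limit for any method).** Let $U$ have orthonormal columns. If $0\ne x_{\rm f}\in\operatorname{Im}(X)$ and $\delta\|X^\dagger\|<1$, then
$$\frac{\delta\,\|\hat u\|}{1+\delta\|X^\dagger\|}\le\mathcal E_\delta\le\delta\,\|\hat u\| .$$
If $x_{\rm f}\notin\operatorname{Im}(X)$, then $\mathcal E_\delta$ is bounded away from zero as $\delta\to0$.

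*Proof.* Let $x_{\rm f}\in\operatorname{Im}(X)$ and $\alpha=X^\dagger x_{\rm f}$. Then $\hat u=U\alpha$ and $\|\hat u\|=\|\alpha\|$. The upper bound follows from $C_T'\hat u-x_{\rm f}=(C_T'U-X)\alpha$.

For the lower bounds, let $E$ be any real matrix with $\|E\|<1$ and $\|EX\|\le\delta$. Both $(I\pm E)C_T$ are controllability matrices of systems similar to $(A,B)$, and both fit the record. For any $u$, put $x=C_Tu$. The larger of the two errors $\|x-x_{\rm f}\pm Ex\|$ is at least $\max\{\|x-x_{\rm f}\|,\|Ex\|\}$. Since $\|Ex_{\rm f}\|\le\|Ex\|+\|E\|\,\|x-x_{\rm f}\|$, we obtain
$$\mathcal E_\delta\ge\frac{\|Ex_{\rm f}\|}{1+\|E\|}.$$
In the first case take $E=\delta\,e\,\alpha^{\mathsf T}X^\dagger/\|\alpha\|$, with $e$ any unit vector. In the second take $E=ee^{\mathsf T}/2$, with $e$ a unit vector orthogonal to $\operatorname{Im}(X)$ and $e^{\mathsf T}x_{\rm f}\ne0$. ∎

With a full set of $mT$ orthonormal experiments, $\mathcal E_\delta\sim\delta\|u^*\|$ as $\delta\to0$. For each system and target, using $U$ instead multiplies this limiting error by $\|\hat u\|/\|u^*\|$, whose supremum is $\sqrt{\kappa(U)}$. In this error model, $\nu\,mn$ is therefore also the threshold at which orthonormal experiments can become as informative for steering as the full set.

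## IV. Conclusion and future work

For horizons proportional to a large order, we have determined how many fixed experiments make the formula of [1] nearly optimal over any class of systems defined by an eigenvalue region. The answer is the time–frequency area occupied by the minimum-energy inputs of the class. Stability alone saves no fixed fraction of the $mT$ experiments, whereas real eigenvalues make the dependence on $T/n$ logarithmic.

Three questions remain open. Below the threshold we have only a lower bound on the best energy ratio. For fixed $n$ and growing $T$, Theorem 3.1 has no matching lower bound. Finally, our lower bound concerns inputs fixed in advance, and it does not exclude a saving from experiments that adapt to earlier outcomes.
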